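\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\Ex}{\mathbb{E}}
\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1:\ }}
{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{The Memory Cost of Quantum Privacy Amplification: Exact High-Rate
Exponents and Moderate Deviations for I.I.D.\ Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy amplification is usually analyzed as if the whole raw key could be
stored. In this paper, we study extractors that read $n$ copies of a
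finite-dimensional classical-quantum source once, keep $m$ bits of memory, and
write the key as they go. For sources of nonzero information variance and output
times fixed in advance, we obtain three exact results. First, for $m=\mu n$ and
rates $R$ above an explicit threshold, the optimal security exponent under
relative entropy or squared purified distance is
$\min_{k\geq1}E_l(R-(k-1)\mu)/k$, where $E_l$ is Hayashi's exponent. Second, for
$\log n\ll m\ll n$, $s\in(0,1]$ and the same two measures, the least insecurity
at rate $H_{1+s}(X|E)$ is $2^{-sm+o(m)}$. Third, we find the leading correction to
the optimal key length when the insecurity $\epsilon$ satisfies
$\log n\ll\log(1/\epsilon)\ll\min\{n,m\}$, under the trace distance as well. The
correction is as small as with unlimited memory precisely when $m$ is
asymptotically at least $\sqrt2-1$ times that value. We also solve the second and
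third problems when the output times may depend on the data, provided that the
information variance given $X$ is nonzero. Lastly, we prove a leftover hash lemma
for streaming extraction from arbitrary classical-quantum states.
\end{abstract}

\section{Introduction}
Privacy amplification converts a partially secret string into a key that is
almost uniform and almost independent of a quantum
adversary~\cite{BBCM,Renner,DW}. For $n$ independent copies of a source
$\rho_{XE}$, its performance is known in considerable detail. The optimal rate is
$H(X|E)$, and the second-order and moderate-deviation corrections have been
found~\cite{TH,SGC,RT}. Hayashi~\cite{Hayashi15} proved that the leaked
information decays with an exponent at least $E_l(R)$, which is expressed by the
sandwiched R\'enyi conditional entropy. Li, Yao and Hayashi~\cite{LYH} proved
that no hash function does better when the rate $R$ is at least a critical value.
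Under the trace distance, the exponent of Dupuis~\cite{Dupuis} was recently shown
to be exact for sufficiently random hash families~\cite{RC}; see
also~\cite{CGLQ}.

These results place no limit on memory. The finite-size loss is small only for
long blocks, and the usual hash functions require a device to store the block or
its hash value. For sources known only through their min-entropy, large memory is
unavoidable~\cite{BRST}. For a source that produces entropy steadily, one can
hope to do better. Hashing short blocks separately saves memory, but pays the
finite-size loss in every block. An alternative is to carry a pool of entropy
from one block to the next, as in block-source extraction and in random number
generators~\cite{NZ,BH}. The stream schemes of~\cite{HZM,LPZZ} take another
route, and add to the raw key a mask prepared in advance from a seed. To our
knowledge, the optimal tradeoff between key length, security and memory has not
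been determined, even for classical side information.

In this paper, we determine this tradeoff at high rates for finite-dimensional
i.i.d.\ sources with information variance $V>0$. An extractor reads the raw key
once, carries at most $m$ bits from one symbol to the next, and cannot read what
it has written. We call it \emph{scheduled} if the times at which it writes are
fixed in advance, and \emph{adaptive} if they may depend on the data. For
scheduled extractors with $m=\mu n$, we show that the optimal exponent of the
relative entropy, and of the squared purified distance, is
\[
\min_{k\geq1}\ \frac1k E_l\big(R-(k-1)\mu\big)
\]
for every $\mu>0$ and every $R$ above an explicit rate $R_0<H(X|E)$
(cf.\ Theorem~\ref{thm:linear}). The term $k=1$ is the exponent
of~\cite{Hayashi15,LYH}. For $\log n\ll m\ll n$, $s\in(0,1]$ and the same two
measures, the least insecurity at rate $H_{1+s}(X|E)$ is $2^{-sm+o(m)}$
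(cf.\ Theorem~\ref{thm:sublinear}). Thus each sandwiched R\'enyi conditional
entropy of order in $(1,2]$ has an operational meaning of its own. It is the rate
at which one bit of memory buys $s$ bits of security.

We then treat insecurity $e^{-\Lambda}$ with $\log n\ll\Lambda\ll\min\{n,m\}$,
where our result holds under the trace distance too
(cf.\ Theorem~\ref{thm:moderate}). With unlimited memory the key falls short of
$nH(X|E)$ by about $B=\sqrt{2nV\Lambda}$ bits. With a scheduled extractor the
least shortfall is asymptotic to $\max_{k\geq1}\{\sqrt k\,B-(k-1)m\}$. Hence
memory $(\sqrt2-1)B$ is asymptotically necessary and sufficient for the optimal
shortfall. Reducing it to $m\ll B$ raises the shortfall to $nV\Lambda/(2m)$.

An adaptive extractor can respond to the fluctuations of the entropy that are
visible in $X$, as in variable-length extraction~\cite{Elias}. It cannot see
those that occur on the adversary's side. When the latter have nonzero variance,
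Theorems~\ref{thm:sublinear} and~\ref{thm:moderate} give the exact answers for
adaptive extractors as well. In the second of these, $kV$ is replaced by a new
sequence of dispersions. In addition, we prove a dimension-free leftover hash
lemma for streaming extraction from arbitrary classical-quantum states
(cf.\ Theorem~\ref{thm:general}).

Several of our ideas have ancestors. Theorem~\ref{thm:sublinear} parallels the
exponent of convolutional codes per unit of constraint
length~\cite{Viterbi,Forney}. Cutting the input into $k$ sections is the method
of Lafourcade and Vardy~\cite{LV} for bounding trellis complexity. Within one
section, our converse uses the projection argument of~\cite[Lemma 1]{LYH}. Our
achievability proof starts from the operator concavity and pinching argument
of~\cite{Hayashi15}. The main new steps are a bound that controls all overlapping
intervals of the input at once, each with its own R\'enyi order, and output
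schedules that meet the converse.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:finite} defines the
model and proves two finite-length bounds. These give the exponents in
Section~\ref{sec:exponent} and the key length in Section~\ref{sec:moderate}.
Section~\ref{sec:general} deals with general states, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}
\label{sec:prelim}
\subsection{Basic notation}
All systems are finite dimensional, and $\log$ is to base $2$. We write
$a_n\ll b_n$ for $a_n/b_n\to0$ and $a_n\sim b_n$ for $a_n/b_n\to1$. The maximally
mixed state is $\pi$. The fidelity is $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$,
and the purified distance is $P=\sqrt{1-F^2}$.

The source is a classical-quantum (CQ) state
$\rho_{XE}=\sum_xp(x)\proj{x}\ox\rho_x$. We may assume that $p(x)>0$ for all $x$
and that $\sigma:=\rho_E$ is invertible. For a string $x\in\mc X^L$, $p(x)$ and
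$\rho_x$ denote the corresponding products, and $\sigma_L:=\sigma^{\ox L}$. Let
$\mc E_L$ be the pinching map of $\sigma_L$, and let $v_L\leq(L+1)^{\dim E}$ be
the number of its distinct eigenvalues. The pinching inequality~\cite{Hayashi02}
reads $A\leq v_L\mc E_L(A)$ for $A\geq0$.

\subsection{Entropies and the information spectrum}
For $s>0$, the sandwiched R\'enyi divergence~\cite{MDSFT,WWY} is
\[
D_{1+s}(\rho\|\omega)=\frac1s\log Q_{1+s}(\rho\|\omega),\qquad
Q_{1+s}(\rho\|\omega)=\tr\big(\omega^{-\frac{s}{2(1+s)}}\rho\,
\omega^{-\frac{s}{2(1+s)}}\big)^{1+s}.
\]
It is additive, nondecreasing in $s$ and nonincreasing in $\omega$, and it obeys
the data processing inequality~\cite{Tomamichel}. The function
$s\mapsto\log Q_{1+s}$ is real analytic, and it is convex~\cite{MO}. Near $s=0$
we have~\cite{LT}
\begin{equation}\label{eq:taylor}
D_{1+s}(\rho\|\omega)=D(\rho\|\omega)+\tfrac{\ln2}{2}\,sV(\rho\|\omega)+O(s^2),
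\end{equation}
where $D=D_1$ is the relative entropy and
$V(\rho\|\omega)=\tr\rho(\log\rho-\log\omega)^2-D(\rho\|\omega)^2$.

Put $H_{1+s}=H_{1+s}(X|E):=-D_{1+s}(\rho_{XE}\|\1\ox\sigma)$ and $H:=H_1$. For
$x\in\mc X^L$, define
\[
h_s(x):=-\log p(x)-D_{1+s}(\rho_x\|\sigma_L).
\]
This is additive over the letters of $x$. It lies in $[0,-\log p(x)]$, because
$p(x)\rho_x\leq\sigma_L$. Moreover,
\begin{equation}\label{eq:average}
\sum_{x\in\mc X^L}p(x)2^{-sh_s(x)}=2^{-sLH_{1+s}}.
\end{equation}
We also need the single-letter quantities
\[
\hat H_{1+s}:=\sum_xp(x)h_s(x),\qquad V_X:=\operatorname{Var}h_0(X),\qquad
V_E:=\sum_xp(x)V(\rho_x\|\sigma).
\]
The information variance of the source is $V:=V(\rho_{XE}\|\1\ox\sigma)=V_X+V_E$.
If $V>0$, then $\psi(s):=sH_{1+s}$ is analytic, concave and not linear, hence
strictly concave. The same holds for $s\hat H_{1+s}$ if $V_E>0$.

We call the source \emph{homogeneous} if, for every $s$, $h_s(x)$ is the same for
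all letters $x$. Then $h_s(x)=H_{1+s}$ and $V_E=V$. An example is a uniform $X$
whose states $\rho_x$ are related by unitaries that commute with $\sigma$.

For $x\in\mc X^L$, the operator $\Omega_x:=p(x)\mc E_L(\rho_x)\sigma_L^{-1}$ is
positive semidefinite and commutes with $\sigma_L$. Define the random variable
$W(x)$ by measuring $\Omega_x$ on $\rho_x$ and calling the outcome $2^{-W(x)}$.
Then $\Ex\,2^{-sW(x)}=p(x)^sQ_{1+s}(\mc E_L(\rho_x)\|\sigma_L)$. The pinching and
data processing inequalities give
\begin{equation}\label{eq:mgf}
v_L^{-1-s}\,2^{-sh_s(x)}\leq\Ex\,2^{-sW(x)}\leq2^{-sh_s(x)}.
\end{equation}
We write $W(X^L)$ when $x$ is itself drawn from $p$. By~\eqref{eq:average}, it
satisfies~\eqref{eq:mgf} with $LH_{1+s}$ in place of $h_s(x)$. We bound tails
from below by the usual tilting step of the G\"artner--Ellis theorem.

\begin{lemma}\label{lem:tail}
Let $b_n\to\infty$, and suppose that
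$-\frac1{b_n}\log\Ex\,2^{-\theta Y_n}\to\zeta(\theta)$ for all $\theta>0$, where
$\zeta$ is differentiable. If $\theta>0$ and $\liminf y_n/b_n>\zeta'(\theta)$,
then
\[
\limsup_{n\to\infty}\frac{-1}{b_n}\log\Pr[Y_n\leq y_n]
\leq\zeta(\theta)-\theta\zeta'(\theta).
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:tail}}
Reweight the law of $Y_n$ by $2^{-\theta Y_n}$ and normalize. Under the new law,
Chernoff's bound shows that $Y_n/b_n\to\zeta'(\theta)$ in probability. For small
$\kappa>0$, the event $|Y_n/b_n-\zeta'(\theta)|<\kappa$ eventually implies
$Y_n\leq y_n$. Under the original law it has probability at least
$2^{-b_n(\zeta(\theta)-\theta\zeta'(\theta)+\theta\kappa+o(1))}$.
\end{proofof}

\section{Finite-length bounds for streaming extractors}
\label{sec:finite}
\begin{definition}
An $(n,m,\ell)$ streaming extractor consists of a set $\mc S$ of at most $2^m$
states, an initial state $S_0$, and maps
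$f_t:\mc S\times\mc X\to\mc S\times\{0,1\}^*$ for $1\leq t\leq n$. It computes
$(S_t,Z_t)=f_t(S_{t-1},X_t)$. The key $Z$ is the concatenation of
$Z_1,\dots,Z_n$, and must have length $\ell$ on every input. The extractor is
\emph{scheduled} if the length of each $Z_t$ is independent of the input. When
this is not required, we call it \emph{adaptive}.
\end{definition}

The adversary holds $E^n$ and knows the maps $f_t$. She does not observe the
times at which an adaptive extractor writes. The memory counts only the state
carried between symbols, and not the description or evaluation of the maps. We
use three measures of insecurity:
\[
\Delta_D=D(\rho_{ZE^n}\|\pi_Z\ox\sigma_n),\quad
\Delta_P=P(\rho_{ZE^n},\pi_Z\ox\sigma_n)^2,\quad
\Delta_T=\tfrac12\|\rho_{ZE^n}-\pi_Z\ox\sigma_n\|_1 .
\]
Since $D\geq-\log F^2$, we have $\Delta_P\leq\Delta_D$. For each measure,
$\Delta^{\rm sch}(n,m,\ell)$ and $\Delta^{\rm ad}(n,m,\ell)$ denote the minima
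over scheduled and adaptive extractors. Averaging over a public seed cannot go
below these minima.

The converse rests on a simple observation. The bits written during an interval
are determined by the symbols in that interval and by $m$ further bits.

\begin{proposition}\label{prop:converse}
Cut $\{1,\dots,n\}$ into consecutive intervals of lengths $L_1,\dots,L_k$, and
let the real numbers $y_i$ satisfy $\sum_iy_i+(k-1)m\leq\ell$. The following hold
for each of the three measures.
\begin{enumerate}[(i)]
\item $\Delta^{\rm sch}(n,m,\ell)\geq\frac1{16}\min_i\Pr[W(X^{L_i})\leq y_i-3]$.
\item For nonempty sets $\mc G_i\subseteq\mc X^{L_i}$, put
$\eta_i:=p(\mc G_1)\cdots p(\mc G_i)/(2k(\ell+1)^2)$. Then
\[
\Delta^{\rm ad}(n,m,\ell)\geq\min_i\min_{x\in\mc G_i}\frac{\eta_i}{8}
\Pr\big[W(x)\leq y_i-\log(4/\eta_i)\big].
\]
\end{enumerate}
\end{proposition}

\begin{proofof}{Proposition~\ref{prop:converse}}
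Suppose that a test accepts the real state with probability $\beta_1\geq\beta$
and the ideal state with probability $\beta_0\leq\beta/4$. By data processing,
$\Delta_T\geq\beta_1-\beta_0$ and
$\Delta_P\geq1-F\geq\frac12(\sqrt{\beta_1}-\sqrt{\beta_0})^2$. So all three
measures are at least $\beta/8$. We now construct such a test.

Fix an index $i$, integers $a\geq0$ and $w\geq y_i+m1_{i>1}$, and $\eta>0$. Let
$q(u)$ be the probability that the extractor enters the $i$th interval in state
$u$, with exactly $a$ bits written. Call $u$ heavy if
$q(u)\geq\eta2^{-m1_{i>1}}$. The other states have total weight at most $\eta$.
Let $\mc A$ be any set of pairs $(u,x)$ such that $u$ is heavy and reading
$x\in\mc X^{L_i}$ from $u$ produces a string $z(u,x)$ of length $w$. Let $\Pi_x$
be the spectral projection of $\Omega_x$ for the eigenvalues that are at least
$(4/\eta)2^{-y_i}$. For $(u,x)\in\mc A$,
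\begin{equation}\label{eq:heavy}
q(u)p(x)\tr\rho_x\Pi_x=q(u)\tr\sigma_{L_i}\Omega_x\Pi_x
\geq4\cdot2^{-w}\tr\sigma_{L_i}\Pi_x .
\end{equation}

Let $T_z$ project onto the span of the ranges of the $\Pi_x$ with
$(u,x)\in\mc A$ and $z(u,x)=z$. The test reads the key bits $a+1,\dots,a+w$,
obtains $z$, and measures $T_z$ on the adversary's systems in the $i$th interval.
The symbols and systems of that interval are independent of the past. So the real
state is accepted with probability at least
\[
\beta:=\sum_{(u,x)\in\mc A}q(u)p(x)\tr\rho_x\Pi_x
=\sum_{(u,x)\in\mc A}q(u)p(x)\Pr[W(x)\leq y_i-\log(4/\eta)].
\]
The $\Pi_x$ commute with $\sigma_{L_i}$, and rank is subadditive in each of its
eigenspaces. Hence the ideal state is accepted with probability at most
$2^{-w}\sum_{\mc A}\tr\sigma_{L_i}\Pi_x$, which is at most $\beta/4$
by~\eqref{eq:heavy}.

On every input there is an $i$ such that at least $y_i+m1_{i>1}$ bits are written
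in the $i$th interval. For a scheduled extractor, the resulting triple $(i,a,w)$
can be chosen independently of the input. Taking $\eta=\frac12$ and all pairs
with $u$ heavy proves (i).

For (ii), condition on $\mc G_1\times\dots\times\mc G_k$. Some such triple occurs
with conditional probability at least $1/(k(\ell+1)^2)$. Its occurrence depends
only on the first $i$ intervals. So it occurs together with
$\mc G_1\times\dots\times\mc G_i$ with probability at least $2\eta_i$. Take
$\eta=\eta_i$, and let $\mc A$ consist of the pairs that arise in this event and
have $u$ heavy. Then $\sum_{\mc A}q(u)p(x)\geq\eta_i$, and (ii) follows.
\end{proofof}

We turn to the construction. Fix positive integers $g\leq n$ and $m'$, and put
$N=\lfloor n/g\rfloor$ and $\delta=\frac1g\log v_g$. Group the first $gN$ symbols
into blocks $x_1,\dots,x_N$ and ignore the rest. Write $x_{(a,b]}$ for the blocks
$a+1,\dots,b$. The extractor keeps a pool of $m'$ bits, which starts at a fixed
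value and is updated by $S_t=F_t(S_{t-1},x_t)$.

The output times are set by a \emph{target sequence}: $G_0=0$, and $G_t$ is a real
function of $x_1,\dots,x_t$. The number of bits written up to block $t$ is
\[
J_t=\min\big\{\ell,\ \max_{0\leq a\leq t}\lfloor G_a\rfloor\big\}\quad(t<N),
\qquad J_N=\ell .
\]
If the $\nu$th key bit is written in block $t$, its value is
$\chi_\nu(t,S_{t-1},x_t)$. All the $F_t$ and $\chi_\nu$ are independent, uniformly
random functions. The memory is $m'+g\log|\mc X|$, plus what is needed to compute
$J_t$. If the $G_t$ are constants, the extractor is scheduled and needs nothing
more.

\begin{proposition}\label{prop:direct}
Let $j\geq0$ be an integer. For an input $x$ with $G_N\geq\ell$, put
\begin{equation}\label{eq:xi}
\xi_j(x):=\sum_{0\leq a<b\leq N}\ \inf_{0<s\leq1}\ \frac4s\,
2^{s\left(G_b-G_a+j+g(b-a)\delta-m'1_{a>0}-h_s(x_{(a,b]})\right)},
\end{equation}
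and put $\xi_j(x):=\infty$ otherwise. Let
$\bar\xi_j:=\sum_xp(x)\min\{\ell+j,\xi_j(x)\}$. Then, on average over the random
functions,
\[
\Ex\,\Delta_D\leq\bar\xi_j,\qquad \Ex\,\Delta_T\leq\ell\,(2\bar\xi_j+2^{-j}).
\]
\end{proposition}

\begin{remark}\label{rem:sched}
If the $G_t$ are constants and $G_N\geq\ell$, we can fix $s$ in each term and
average over $x$. By~\eqref{eq:average}, $\bar\xi_j$ is then at most the
sum~\eqref{eq:xi} with $g(b-a)H_{1+s}$ in place of $h_s(x_{(a,b]})$.
\end{remark}

For the trace distance we need the following lemma, which is proved in the
Appendix. It is a simple instance of the finding of Regula and
Tomamichel~\cite{RT} that hashing turns a purified distance $\sqrt\epsilon$ into
a trace distance of order $\epsilon$.

\begin{lemma}\label{lem:upgrade}
Let $\rho_{YE}$ be a CQ state with $|\mc Y|$ even, and let $Z$ be a uniformly
random balanced Boolean function of $Y$. For every state $\omega_E$,
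\[
\Ex\,\tfrac12\|\rho_{ZE}-\pi_Z\ox\rho_E\|_1
\leq2P(\rho_{YE},\pi_Y\ox\omega_E)^2+1/|\mc Y|.
\]
\end{lemma}

\begin{proofof}{Proposition~\ref{prop:direct}}
We may assume $n=gN$. Fix an input $x$. For an interval $I=(a,b]$ of blocks, let
$r_I$ be the number of bits written during $I$ on input $x$. Call $I$ active if
block $b$ writes at least one bit.

Let $x'$ be any input, and call block $t$ shared if
$(S_{t-1},x_t)=(S'_{t-1},x'_t)$. From each maximal run of shared blocks, remove
the final blocks in which $x$ writes nothing. This leaves a family $\mc B$ of
disjoint active intervals. Given the $F_t$, the key bits that $x$ writes outside
$\mc B$ agree with those of $x'$ independently with probability $\frac12$.

A given family can occur only if $x'_I=x_I$ for all its members. For each member
$(a,b]$ with $a>0$, it also requires that $F_a$ map two different arguments to
the same value. This has probability at most $2^{-m'}$ given the earlier maps.
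Hence
\[
\Pr[Z(x')=Z(x)]\leq2^{-\ell}\sum_{\mc B}\ \prod_{I=(a,b]\in\mc B}
2^{r_I-m'1_{a>0}}\,1_{x'_I=x_I},
\]
where the sum is over all families of disjoint active intervals, including the
empty one.

Define
\[
A_x:=2^\ell\!\!\sum_{x':Z(x')=Z(x)}\!\!p(x')\rho_{x'},\qquad
\Theta_I:=2^{r_I-m'1_{a>0}}\bigotimes_{t\in I}v_g\Omega_{x_t}.
\]
The operators $\Theta_I$ commute with each other and with $\sigma_n$. Sum the
collision bound over $x'$, and apply the pinching inequality to each block of
$\mc B$. This gives
\[
\Ex\,A_x\leq\sigma_n\sum_{\mc B}\prod_{I\in\mc B}\Theta_I
\leq\sigma_n\prod_{I\text{ active}}(\1+\Theta_I).
\]

Now $\Delta_D=\sum_xp(x)\tr\rho_x(\log A_x-\log\sigma_n)$. Each trace is at most
$\ell$, because $A_x\leq2^\ell\sigma_n$. The logarithm is operator concave and
operator monotone, and $\log(1+y)\leq\frac2sy^s$ for $0<s\leq1$.
With~\eqref{eq:mgf}, we obtain
\begin{align}
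\Ex\tr\rho_x(\log A_x-\log\sigma_n)
&\leq\sum_{I\text{ active}}\tr\rho_x\log(\1+\Theta_I)\notag\\
&\leq\sum_{I\text{ active}}\ \inf_{0<s\leq1}\frac2s\,
2^{s\left(r_I+g(b-a)\delta-m'1_{a>0}-h_s(x_I)\right)}.\label{eq:intervals}
\end{align}
Suppose that $G_N\geq\ell$ and that $I$ is active. Since block $b$ writes,
$J_b\leq G_b$. Since $J_a<\ell$, we have $J_a>G_a-1$. Thus $r_I\leq G_b-G_a+1$,
and the bound on $\Ex\,\Delta_D$ follows.

For the trace distance, let $K_1,\dots,K_\ell$ be the key bits. The triangle
inequality gives
\[
\Delta_T\leq\sum_{\nu=1}^\ell\tfrac12\big\|\rho_{K_1\cdots K_\nu E^n}
-\pi_{K_\nu}\ox\rho_{K_1\cdots K_{\nu-1}E^n}\big\|_1 .
\]
Fix $\nu$. Consider the extractor that writes $K_1,\dots,K_{\nu-1}$ as before,
writes a string $Y$ of $j+1$ bits in the same way in place of $K_\nu$, and then
stops writing. Its active intervals are among the original ones, and each $r_I$
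grows by at most $j$. By~\eqref{eq:intervals}, its average value of $\Delta_D$,
and hence of $\Delta_P$, is at most $\bar\xi_j$. Composing a uniformly random
function with a balanced Boolean function gives a uniformly random Boolean
function. So we may regard $K_\nu$ as a random balanced function of $Y$.
Lemma~\ref{lem:upgrade} now bounds the average of the $\nu$th term by
$2\bar\xi_j+2^{-j}$.
\end{proofof}

The simplest targets fill the pool first and then write at a steady pace.

\begin{corollary}\label{cor:steady}
Let $s\in(0,1]$ and $u\geq0$.
\begin{enumerate}[(i)]
\item If $\ell\leq gN(H_{1+s}-\delta)-m'$, there are constant targets with
$\bar\xi_j\leq\frac4sn^22^{-s(m'-j)}$.
\item If $\ell\leq gN(\hat H_{1+s}-\delta)-N-m'-u$, there are targets that need
$O(\log n)$ bits of memory and give
$\bar\xi_j\leq\frac4sn^22^{-s(m'-j)}+(\ell+j)e^{-c_pu^2/n}$. The constant $c_p>0$
depends only on $p$.
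\end{enumerate}
\end{corollary}

\begin{proofof}{Corollary~\ref{cor:steady}}
For (i), take $G_t=gt(H_{1+s}-\delta)-m'$ for $t\geq1$ and use
Remark~\ref{rem:sched}. For (ii), take
$G_t=\sum_{a\leq t}\lfloor h_s(x_a)-g\delta\rfloor-m'$, and store this sum and
$J_t$. Every term of~\eqref{eq:xi} is at most $\frac4s2^{-s(m'-j)}$. Hoeffding's
inequality gives $\Pr[G_N<\ell]\leq e^{-c_pu^2/n}$.
\end{proofof}

\section{Security exponent of privacy amplification with bounded memory}
\label{sec:exponent}
Let $V>0$. Following~\cite{LYH}, define
\[
E_l(R):=\max_{0\leq s\leq1}s(H_{1+s}-R),\qquad R_c:=\psi'(1).
\]
With unlimited memory, $E_l(R)$ is the optimal exponent of $\Delta_D$ and
$\Delta_P$ for $R\geq R_c$~\cite{Hayashi15,LYH}. The function $E_l$ is convex. It
equals $H_2-R$ for $R\leq R_c$, is strictly convex on $[R_c,H]$, and vanishes for
$R\geq H$. We define $R_0$ by
\begin{equation}\label{eq:R0}
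E_l\Big(\frac{R_0+R_c}{2}\Big)=\frac12E_l(R_c).
\end{equation}
Strict convexity gives $R_0<H$, and the bound $E_l(R)\geq H_2-R$ gives
$R_0\geq H_2$.

\subsection{Main results}
Our first theorem concerns memory proportional to the length of the raw key.

\begin{theorem}\label{thm:linear}
Let $V>0$, $\ell_n/n\to R\geq R_0$ and $m_n/n\to\mu\in(0,\infty)$. For the
measures $\Delta_D$ and $\Delta_P$,
\begin{equation}\label{eq:linear}
\lim_{n\to\infty}\frac{-1}{n}\log\Delta^{\rm sch}(n,m_n,\ell_n)
=\min_{k=1,2,\dots}\ \frac1kE_l\big(R-(k-1)\mu\big).
\end{equation}
If the source is homogeneous, the same holds for $\Delta^{\rm ad}$.
\end{theorem}

With less memory, the insecurity is exponentially small in the memory rather than
in $n$.

\begin{theorem}\label{thm:sublinear}
Let $\log n\ll m_n\ll n$ and $s\in(0,1]$, and let the measure be $\Delta_D$ or
$\Delta_P$.
\begin{enumerate}[(i)]
\item If $V>0$ and $\ell_n/n\to H_{1+s}$, then
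$\frac{-1}{m_n}\log\Delta^{\rm sch}(n,m_n,\ell_n)\to s$.
\item If $V_E>0$ and $\ell_n/n\to\hat H_{1+s}$, then
$\frac{-1}{m_n}\log\Delta^{\rm ad}(n,m_n,\ell_n)\to s$.
\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem~\ref{thm:linear}}
Put $R_k=R-(k-1)\mu$ for $k\geq1$, and $E^*=\inf_kE_l(R_k)/k$.

We begin with the ``$\geq$'' part. If $E^*=0$, it follows from
$\Delta_D\leq\ell_n$. Otherwise, let $0<c<c'<E^*$. For every $k$ there is
$s\in(0,1]$ with $s(H_{1+s}-R_k)\geq kc'$, and therefore
\begin{equation}\label{eq:slack}
H_{1+s}-kc/s+(k-1)\mu\geq R+k(c'-c).
\end{equation}
Fix $g$ with $\delta<(c'-c)/2$, and let $m'=\lfloor m_n-g\log|\mc X|\rfloor$. For
$L\geq0$ and $t\geq1$, define
\[
\phi(L):=\max_{0<s\leq1}\{L(H_{1+s}-\delta)-nc/s\},\qquad
G_t:=\inf_{k\geq1}\{k\phi(gt/k)+(k-1)m'\}.
\]
By~\eqref{eq:slack}, $G_N\geq\ell_n$ for large $n$. Since $\phi$ is Lipschitz,
all the $G_t$ are then finite.

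The function $\phi$ is convex, so
$(k+1)\phi\big(\frac{gb}{k+1}\big)\leq k\phi\big(\frac{ga}{k}\big)+\phi(g(b-a))$.
Together with $G_b\leq\phi(gb)$, this gives
\[
G_b-G_a\leq\phi(g(b-a))+m'1_{a>0}\qquad(0\leq a<b\leq N).
\]
In the term $(a,b)$ of Remark~\ref{rem:sched}, use the $s$ that attains
$\phi(g(b-a))$. Comparison with $s=1$ shows that $1/s\leq1+H/c$. Hence
$\bar\xi_0\leq4(1+H/c)n^22^{-nc}$. By Proposition~\ref{prop:direct}, the exponent
$c$ is achievable.

We next prove the ``$\leq$'' part. Fix $k$ with $R_k\geq R_c$. Apply
Proposition~\ref{prop:converse}(i) with $L_i=n/k+O(1)$ and
$y_i=(\ell_n-(k-1)m_n)/k$, so that $y_i/L_i\to R_k$. By~\eqref{eq:mgf},
Lemma~\ref{lem:tail} applies to $W(X^{L_i})$ with $b_n=L_i$ and $\zeta=\psi$. Let
$\theta$ decrease to the maximizer in the definition of $E_l(R_k)$. We obtain
\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\frac{-1}{n}\log\Delta^{\rm sch}\leq\frac1kE_l(R_k)
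\qquad\text{whenever }R_k\geq R_c .
\end{equation}
For a homogeneous source, every $W(x)$ obeys the same estimate~\eqref{eq:mgf} as
$W(X^{L_i})$. So Proposition~\ref{prop:converse}(ii) with $\mc G_i=\mc X^{L_i}$
gives~\eqref{eq:upper} for $\Delta^{\rm ad}$.

It remains to show that $E^*$ is attained at an integer
$k\leq k_c:=1+(R-R_c)/\mu$. Write $E_c=E_l(R_c)$. For $k>k_c$, the inequality
$R\geq H_2$ gives
\[
\frac{E_l(R_k)}{k}=\mu-\frac{R+\mu-H_2}{k}\geq\mu-\frac{R+\mu-H_2}{k_c}
=\frac{E_c}{k_c}.
\]
So it suffices to find $k\leq k_c$ with $E_l(R_k)/k\leq E_c/k_c$. Put
$\bar R=(R+R_c)/2$, so that $E_l(\bar R)\leq E_c/2$ by~\eqref{eq:R0}. If
$\mu>R-R_c$, then $k_c<2$ and $k=1$ works. Otherwise some $R_k$ lies in
$[R_c,\bar R]$, and convexity gives
\[
E_l(R_k)\leq E_c\,\frac{R-R_k}{R-R_c}=E_c\,\frac{k-1}{k_c-1}
\leq E_c\,\frac{k}{k_c}.
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:sublinear}}
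Let $R=\lim\ell_n/n$. For the ``$\geq$'' part, take $0<s'<s$. Then $H_{1+s'}>R$
in case (i), and $\hat H_{1+s'}>R$ in case (ii). Apply
Corollary~\ref{cor:steady} with $s'$, $j=0$, a large fixed $g$, and $u$ a small
multiple of $n$. We can take $m'=m_n-O(\log n)$, and so
$\Ex\,\Delta_D\leq2^{-s'm_n+O(\log n)}$.

For the ``$\leq$'' part in case (i), put $\gamma=1/(R-\psi'(s))$. This is
positive, because $R=\psi(s)/s$ and $\psi$ is strictly concave. Take
$k=\lceil n/(\gamma m_n)\rceil$, $L_i=n/k+O(1)$ and $y_i=(\ell_n-(k-1)m_n)/k$.
Then $L_i\sim\gamma m_n$ and $y_i/L_i\to\psi'(s)$. Use
Proposition~\ref{prop:converse}(i) and Lemma~\ref{lem:tail}, and let $\theta$
decrease to $s$. The exponent is at most $\gamma(\psi(s)-s\psi'(s))=s$.

In case (ii), make the same choices with $s\hat H_{1+s}$ in place of $\psi(s)$.
Let $\mc G_i$ consist of the strings whose type is within $\sqrt{(\ln n)/L_i}$ of
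$p$ in every coordinate. By Hoeffding's inequality,
$p(\mc G_i)\geq1-2|\mc X|n^{-2}$, and so $\log(1/\eta_i)=O(\log n)$. For
$x\in\mc G_i$ we have $h_\theta(x)/L_i\to\hat H_{1+\theta}$. The same argument now
applies through Proposition~\ref{prop:converse}(ii).
\end{proofof}

\subsection{Discussion on the memory threshold and the low-rate case}
Convexity of $E_l$ gives $E_l(R_k)\geq E_l(R)+(k-1)(E_l(R_2)-E_l(R))$. So for
$R\geq R_0$, scheduled extractors attain the exponent of unrestricted hashing if
and only if
\[
E_l(R-\mu)\geq2E_l(R).
\]
The memory rate that this requires tends to zero as $R$ approaches $H$.

The ``$\geq$'' part of Theorem~\ref{thm:linear}, with an infimum over $k$, holds
at every rate. The bound~\eqref{eq:upper} does not use $R\geq R_0$ either.
Thus~\eqref{eq:linear} also holds below $R_0$ whenever the infimum is attained at
some $k$ with $R_k\geq R_c$. In the remaining cases we do not know the exponent.
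This includes $R<R_c$, where~\cite{LYH} left the problem open even for unlimited
memory.

\section{Asymptotic key length in the moderate deviation regime}
\label{sec:moderate}
We now prescribe the insecurity and ask for the longest key. For adaptive
extractors, the answer involves the numbers
\begin{equation}\label{eq:Uk}
U_k:=\max\ \sum_{i=1}^k\Big(\sqrt{V_Xd_i}+\sqrt{V_E(1-d_1-\dots-d_i)}\Big)^2,
\end{equation}
where the maximum is over $d_i\geq0$ with $\sum_id_i\leq1$. Separating $d_1$ from
the other variables shows that $U_k$ is the largest eigenvalue of
\[
\begin{pmatrix}V_X&\sqrt{V_XV_E}\\ \sqrt{V_XV_E}&V_E+U_{k-1}\end{pmatrix},
\qquad U_0=0 .
\]
In particular $U_1=V$. The Cauchy--Schwarz and Minkowski inequalities give
\begin{equation}\label{eq:Ubounds}
kV_E\leq U_k\leq\min\big\{kV,\ (\sqrt{V_X}+\sqrt{kV_E})^2\big\}.
\end{equation}

\begin{theorem}\label{thm:moderate}
Let $\log n\ll\Lambda_n\ll\min\{n,m_n\}$, and let the measure be any of
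$\Delta_D$, $\Delta_P$ and $\Delta_T$. Let $\ell_n^{\rm sch}$ and
$\ell_n^{\rm ad}$ be the largest key lengths of scheduled and adaptive extractors
with memory $m_n$ and insecurity at most $e^{-\Lambda_n}$. Then
\begin{align}
nH-\ell_n^{\rm sch}&\sim\max_{k=1,2,\dots}
\big\{\sqrt{2nkV\Lambda_n}-(k-1)m_n\big\}&&\text{if }V>0,\label{eq:mod-sch}\\
nH-\ell_n^{\rm ad}&\sim\max_{k=1,2,\dots}
\big\{\sqrt{2nU_k\Lambda_n}-(k-1)m_n\big\}&&\text{if }V_E>0.\label{eq:mod-ad}
\end{align}
\end{theorem}

\begin{remark}
The term $k=1$ is $B_n:=\sqrt{2nV\Lambda_n}$, the shortfall with unlimited
memory. The maximum in~\eqref{eq:mod-sch} equals $B_n$ if and only if
$m_n\geq(\sqrt2-1)B_n$. If $m_n\ll B_n$, the two shortfalls are asymptotic to
$nV\Lambda_n/(2m_n)$ and $nV_E\Lambda_n/(2m_n)$. In comparison, hashing blocks of
length proportional to $m_n$ separately loses an amount of order
$n\sqrt{\Lambda_n/m_n}$.
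\end{remark}

\begin{proofof}{Theorem~\ref{thm:moderate}}
We prove~\eqref{eq:mod-ad} first. We drop the index $n$, write $\Gamma$ for the
right-hand side, and fix $\kappa\in(0,1)$. By passing to subsequences, it is
enough to consider two cases.
\begin{enumerate}[(a)]
\item $m/B$ is bounded away from zero. By~\eqref{eq:Ubounds}, the maximizing $k$
is bounded and $\Gamma$ is of order $B$.
\item $m\ll B$. By~\eqref{eq:Ubounds}, $\Gamma\sim nV_E\Lambda/(2m)\gg B$.
\end{enumerate}

Let $\Lambda\ll L\leq n$, and consider strings $x\in\mc X^L$ whose types tend to
$p$. By~\eqref{eq:taylor},
\begin{equation}\label{eq:hs}
h_s(x)=h_0(x)-(1+o(1))\tfrac{\ln2}{2}\,sLV_E\qquad\text{as }s\to0 .
\end{equation}
By~\eqref{eq:mgf}, Lemma~\ref{lem:tail} then applies to
$(W(x)-h_0(x))\sqrt{\Lambda/L}$, with $b_n=\Lambda$ and
$\zeta(\theta)=-\frac{\ln2}{2}V_E\theta^2$. For each fixed $c>0$, it gives
\begin{equation}\label{eq:mdp}
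\Pr\big[W(x)\leq h_0(x)-(1+o(1))\sqrt{2cLV_E\Lambda}\,\big]
\geq e^{-c\Lambda-o(\Lambda)}.
\end{equation}

\emph{Converse.} We may assume $\ell\leq n\log|\mc X|+2$. Otherwise, testing
whether the key lies in the image of the extractor shows that the insecurity is
at least $\frac18$. Put $\Lambda_-=(1-\kappa)\Lambda$.

In case (a), fix $k$. Choose $d_i$ with $\sum_id_i<1$ such that the terms $w_i^2$
of the sum in~\eqref{eq:Uk} add up to at least $(1-\kappa)U_k$. Take lengths
$L_i$ proportional to $w_i^2$, up to rounding. Define the distributions
\[
p_i(x)=p(x)\big(1-\tau_i(h_0(x)-H)\big),\qquad
\tau_i=\sqrt{2d_i\Lambda_-/(V_XL_i)},
\]
with $\tau_i=0$ if $V_X=0$. Let $\mc G_i$ consist of the strings whose type is
within $\sqrt{(\ln n)/L_i}$ of $p_i$ in every coordinate. The method of types
gives $p(\mc G_i)\geq e^{-d_i\Lambda_--o(\Lambda)}$. For $x\in\mc G_i$,
\[
h_0(x)=L_iH-\sqrt{2V_XL_id_i\Lambda_-}+o(\sqrt{L_i\Lambda}).
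\]
Put $y_i=L_iH-w_i\sqrt{2L_i\Lambda_-}$, and suppose that
$\ell\geq\sum_iy_i+(k-1)m$. In Proposition~\ref{prop:converse}(ii) we have
$\eta_i\geq e^{-(d_1+\dots+d_i)\Lambda_--o(\Lambda)}$, so that
$\log(4/\eta_i)=o(\sqrt{L_i\Lambda})$. By~\eqref{eq:mdp}, the probability there is
at least $e^{-(1-d_1-\dots-d_i)\Lambda_--o(\Lambda)}$. The insecurity is therefore
at least $e^{-\Lambda_--o(\Lambda)}>e^{-\Lambda}$. Hence
\[
nH-\ell^{\rm ad}\geq\sum_iw_i\sqrt{2L_i\Lambda_-}-(k-1)m
\geq(1-\kappa-o(1))\sqrt{2nU_k\Lambda}-(k-1)m .
\]
Letting $\kappa\to0$ proves the converse in case (a).

In case (b), repeat this with $k=\lceil nV_E\Lambda/(2m^2)\rceil$ and all
$d_i=0$. Then $L_i=n/k+O(1)\gg\Lambda$, and $\log(1/\eta_i)=O(\log n)$ by
Hoeffding's inequality. We obtain
$nH-\ell^{\rm ad}\geq(1-o(1))\sqrt{2nkV_E\Lambda_-}-(k-1)m$. This is
$(1-O(\kappa)-o(1))\Gamma$.

\emph{Achievability.} Put $\Lambda_+=(1+\kappa)\Lambda$ and
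$j=\lceil\Lambda_+\log e\rceil$. By Proposition~\ref{prop:direct}, it suffices to
find targets with $\bar\xi_j\leq n^{O(1)}e^{-\Lambda_+}$. We may assume $m\leq B$,
since $\Gamma=B$ for all $m\geq B$. Choose $g$ with
\[
\max\{\Lambda,\ m(\log n)/\Lambda\}\ll g\ll m .
\]
Then $g$, $n\delta$ and $N\log n$ are all $o(n\Lambda/m)$, which is $o(\Gamma)$.

In case (b), use Corollary~\ref{cor:steady}(ii) with $m'\sim m$, $s=j/(m'-j)$,
and $u$ a large multiple of $B$. By~\eqref{eq:taylor}, the shortfall is
$\frac{\ln2}{2}nV_Es+o(\Gamma)=(1+\kappa+o(1))\Gamma$.

In case (a), the extractor stores the type of every block. This takes
$O(N\log n)=o(m)$ bits, so again $m'\sim m$. Fix an integer $K$, independent of
$\kappa$, with $(K-1)m>(2\sqrt K+3)B$ for large $n$. For an interval $I$ of blocks
containing $L$ symbols, let $d(I)$ be $L$ times the relative entropy, in nats, of
the type of $x_I$ with respect to $p$. Let $d^*(x)$ be the maximum of
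$\sum_id(I_i)$ over all partitions of all initial segments of blocks into at most
$K$ intervals. There are polynomially many partitions and types, so
\begin{equation}\label{eq:dstar}
\sum_xp(x)e^{d^*(x)}\leq n^{O(1)}.
\end{equation}
Call $x$ good if $d^*(x)\leq\Lambda_+-1$. The other inputs have probability at
most $n^{O(1)}e^{-\Lambda_+}$.

On good inputs the types of all intervals tend uniformly to $p$, because
$g\gg\Lambda$. Expanding the relative entropy to second order and using the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:h0}
|h_0(x_I)-LH|\leq(1+o(1))\sqrt{2LV_Xd(I)} .
\end{equation}
For $1\leq u\leq\Lambda_+$, put $s=\sqrt{2u/(LV_E)}\,\log e$ and
\[
\phi(I,u):=h_s(x_I)-\frac{u\log e}{s}-j-L\delta .
\]
Here $s\to0$ and $1/s=O(\sqrt n)$. Give a partition $I_1,\dots,I_k$ of the first
$t$ blocks the cost
\[
(k-1)m'+\sum_{i=1}^k\phi\big(I_i,\ \Lambda_+-d(I_1)-\dots-d(I_i)\big).
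\]
Let $G_t$ be the least cost of a partition into at most $K$ intervals. If the
first $t$ blocks already violate the condition for being good, put $G_t=0$
instead. In either case $G_t$ is a function of the stored types.

Let $x$ be good. By~\eqref{eq:hs}, \eqref{eq:h0}, the Cauchy--Schwarz inequality
and~\eqref{eq:Uk}, a partition into $k\leq K$ intervals costs at least
\begin{equation}\label{eq:cost}
gtH+(k-1)m-\sqrt{2nU_k\Lambda_+}-o(B).
\end{equation}
By~\eqref{eq:h0}, the partition with one interval costs at most $gtH+2B$. By the
choice of $K$, an optimal partition therefore has fewer than $K$ intervals. So an
optimal partition of the first $a$ blocks can be extended by $(a,b]$. This gives
\[
G_b-G_a\leq\phi((a,b],u)+m'1_{a>0}\qquad\text{for some }u\geq\Lambda_+-d^*(x).
\]
Every term of~\eqref{eq:xi} is thus $O(\sqrt n)\,e^{d^*(x)-\Lambda_+}$. Also,
\eqref{eq:cost} shows that $G_N\geq nH-\Gamma-\kappa\sqrt KB-o(B)$ on all good
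inputs. For a key of this length, \eqref{eq:dstar} yields
$\bar\xi_j\leq n^{O(1)}e^{-\Lambda_+}$. Letting $\kappa\to0$
proves~\eqref{eq:mod-ad}.

\emph{Scheduled extractors.} Run the same proof with $W(X^L)$ in place of $W(x)$,
$LH_{1+s}$ in place of $h_s(x)$, $(0,V)$ in place of $(V_X,V_E)$, and all $d_i$
and $d(I)$ equal to zero. Then $U_k$ becomes $kV$, and the targets are constants.
Use Proposition~\ref{prop:converse}(i) in the converse, and
Corollary~\ref{cor:steady}(i) and Remark~\ref{rem:sched} for achievability. This
proves~\eqref{eq:mod-sch}.
\end{proofof}

\section{Streaming extraction from general states}
\label{sec:general}
Hashing through a pool does not need independent copies or uniformly random
functions. Let $\rho_{X_1\cdots X_nE}$ be any CQ state, and let $r_1,\dots,r_n$ and
$m$ be nonnegative integers. Starting from a constant $S_0$, put
\[
(S_t,Z_t)=F_t(S_{t-1},X_t)\in\{0,1\}^m\times\{0,1\}^{r_t}.
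\]
The $F_t$ are public, and independent of each other and of the source. Each is
drawn from a strongly two-universal family, meaning that its values are uniform
and pairwise independent. For $\alpha\in(1,2]$, we write
$H^\uparrow_\alpha(X|E):=-\min_\omega D_\alpha(\rho_{XE}\|\1\ox\omega_E)$, where
$\omega_E$ ranges over states, and $X_a^b:=X_a\cdots X_b$.

\begin{theorem}\label{thm:general}
For every CQ state $\rho_{X_1\cdots X_nE}$ and every $\alpha\in(1,2]$,
\[
\Ex\,\tfrac12\|\rho_{ZE}-\pi_Z\ox\rho_E\|_1\leq
\sum_{\substack{1\leq a\leq b\leq n\\ r_b>0}}
2^{-\frac{\alpha-1}{\alpha}\left(H^\uparrow_\alpha(X_a^b|X_1^{a-1}E)
+m1_{a>1}-r_a-\dots-r_b\right)} .
\]
\end{theorem}

The case $n=1$ follows from the theorem of Dupuis~\cite{Dupuis}, and we use it
below. The other ingredient says that hashing preserves R\'enyi entropy up to the
size of the pool. Related bounds appear in~\cite{HT} for classical states, and
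in~\cite[Lemmas 3 and 4]{LYH} with a pinching factor. Since we iterate the bound,
we need it without such a factor. Put $\theta=(\alpha-1)/\alpha$ and
$M(X|E):=2^{-\theta H^\uparrow_\alpha(X|E)}$.

\begin{lemma}\label{lem:pool}
Let $\rho_{XYE}$ be classical on $X$ and $Y$, and let $F:\mc X\to\{0,1\}^q$ be a
two-universal random hash function. Then
\[
\Ex\,M(F(X)Y|E)\leq M(XY|E)+2^{-\theta q}M(Y|E).
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{lem:pool}}
Let $s=\alpha-1$. For $A,C\geq0$, Ando's inequality~\cite{Ando} states that
$\|(A+C)^s-C^s\|\leq\|A^s\|$ in every unitarily invariant norm. With H\"older's
inequality, it gives
\begin{equation}\label{eq:ando}
\tr A\big((A+C)^s-C^s\big)\leq\|A\|_\alpha\|A^s\|_{\alpha/s}=\tr A^\alpha .
\end{equation}
Let $M_1$ and $M_2$ be the two terms on the right-hand side of the lemma, with
optimal states $\omega_1$ and $\omega_2$. Put $\lambda=M_1/(M_1+M_2)$ and
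$\omega=\lambda\omega_1+(1-\lambda)\omega_2$. Let $\rho_{xy}$ be the
subnormalized blocks of $\rho_{XYE}$, and put
$A_{xy}=\omega^{-\theta/2}\rho_{xy}\omega^{-\theta/2}$ and $C_y=\sum_xA_{xy}$.
The function $t^s$ is operator concave and operator monotone, so
\begin{align*}
\Ex\,Q_\alpha(\rho_{F(X)YE}\|\1\ox\omega)
&=\sum_{x,y}\Ex\tr A_{xy}\Big(\sum_{x':F(x')=F(x)}A_{x'y}\Big)^s
\leq\sum_{x,y}\tr A_{xy}(A_{xy}+2^{-q}C_y)^s\\
&\leq Q_\alpha(\rho_{XYE}\|\1\ox\omega)+2^{-sq}Q_\alpha(\rho_{YE}\|\1\ox\omega)\\
&\leq\lambda^{-s}M_1^\alpha+(1-\lambda)^{-s}M_2^\alpha=(M_1+M_2)^\alpha .
\end{align*}
The second line uses~\eqref{eq:ando}. Jensen's inequality completes the proof.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:general}}
Fix $b$ with $r_b>0$, and put $u_t=\Ex\,M(S_tX_{t+1}^b|Z_1^tE)$ for $0\leq t<b$.
Restricting the reference state to the form $\pi_{Z_t}\ox\omega$ gives
\[
M(S_tX_{t+1}^b|Z_1^tE)\leq2^{\theta r_t}M(S_tZ_tX_{t+1}^b|Z_1^{t-1}E).
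\]
Apply Lemma~\ref{lem:pool} to $F_t$, and then data processing. For $1\leq t<b$,
we get
\[
u_t\leq2^{\theta r_t}u_{t-1}+2^{-\theta m}M(X_{t+1}^b|X_1^tE),
\qquad u_0=M(X_1^b|E).
\]
Dupuis's theorem, applied to the map from $(S_{b-1},X_b)$ to $Z_b$, gives
\[
\Ex\,\tfrac12\|\rho_{Z_1^bE}-\pi_{Z_b}\ox\rho_{Z_1^{b-1}E}\|_1
\leq2^{\theta r_b}u_{b-1}.
\]
Iterate the recursion, and sum over $b$ using the triangle inequality.
\end{proofof}

\noindent\textbf{Example}\enspace Let $X$ be a uniform bit, and let $\rho_x$ be
the pure state $\sqrt{e_0}\,|0\rangle+(-1)^x\sqrt{e_1}\,|1\rangle$, where
$0<e_1=1-e_0<\frac12$. This is the adversary's state under independent phase
errors of rate $e_1$. The source is homogeneous, $V>0$, and
\[
H_{1+s}=1-\tfrac{1+s}{s}\log\big(e_0^{1/(1+s)}+e_1^{1/(1+s)}\big).
\]
Taking $\omega$ proportional to $\sigma^{1/(1+\theta)}$ shows that
$H^\uparrow_\alpha\geq H_{1+\theta}$. In Theorem~\ref{thm:general}, let
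$\max\{0,\lfloor tH_{1+\theta}-m\rfloor\}$ bits be written up to time $t$. Then
$\Ex\,\Delta_T\leq n^22^{-\theta(m-1)}$ for every $\theta\in(0,\frac12]$. Our
converse holds for $\Delta_T$ too. So for this source and $s\leq\frac12$,
Theorem~\ref{thm:sublinear} also holds under the trace distance.

\section{Conclusion and discussion}
\label{sec:conclusion}
We have determined how memory limits privacy amplification for i.i.d.\ sources of
nonzero information variance, at high rates and under moderate deviations. The
same picture underlies all the exact results. The pool must absorb the
fluctuations of the adversary's uncertainty over every interval of the input, and
the best extractor writes as early as these constraints allow. In the moderate
deviation regime, the memory needed for the optimal shortfall is therefore of the
order of that shortfall, which is far below the length of the key.

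We have not solved the problems left open in~\cite{LYH} on the exponent of the
best hash function at low rates and under the trace distance, and both reappear
with bounded memory. The exponent of adaptive extractors with linear memory is
also open for sources that are not homogeneous. Finally, our estimates lose
polynomial factors, so they do not determine the second-order key length at
constant insecurity. We expect that case to lead to a boundary crossing problem
for reflected Brownian motion.

\appendix[Proof of Lemma~\ref{lem:upgrade}]
Let $\rho_y$ be the subnormalized blocks of $\rho_{YE}$. Put
$A=\sqrt{\omega_E/|\mc Y|}$ and $\epsilon=P(\rho_{YE},\pi_Y\ox\omega_E)^2$. By the
polar decomposition, we can write $\rho_y=(A+C_y)(A+C_y)^*$ with
\[
\sum_y\|C_y\|_2^2=2-2F(\rho_{YE},\pi_Y\ox\omega_E)\leq2\epsilon .
\]
Represent the balanced function by signs $\beta_y=\pm1$, and put
$C=\sum_y\beta_yC_y$. Since $\sum_y\beta_y=0$,
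\[
\tfrac12\|\rho_{ZE}-\pi_Z\ox\rho_E\|_1
=\tfrac12\Big\|AC^*+CA+\sum_y\beta_yC_yC_y^*\Big\|_1
\leq\frac{\|C\|_2}{\sqrt{|\mc Y|}}+\epsilon .
\]
For $y\neq y'$ we have $\Ex\,\beta_y\beta_{y'}=-1/(|\mc Y|-1)$. Hence
\[
\Ex\|C\|_2^2=\frac{|\mc Y|\sum_y\|C_y\|_2^2-\|\sum_yC_y\|_2^2}{|\mc Y|-1}
\leq4\epsilon .
\]
The average distance is therefore at most
$2\sqrt{\epsilon/|\mc Y|}+\epsilon\leq2\epsilon+1/|\mc Y|$.
\hfill\rule{1.5ex}{1.5ex}

\end{document}
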